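\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}

\title{The cost of a termination criterion for conditional gradient sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional gradient sliding (CGS) minimizes an $L$-smooth convex function over a set of diameter $D$ with the optimal numbers of gradient evaluations and linear optimizations at the same time. We show that no method keeps this property once it has to recognize success from a warm start. We determine, up to absolute constants, the best accuracy that a deterministic method can certify with $N$ gradient evaluations and $M$ linear optimizations, as a function of the initial error $\delta$ and the initial distance $r$ to a solution. In particular, an accuracy $\eps\le\min\{\delta,Lr^2\}$ can be certified if and only if $N^2\gtrsim LrD/\eps$, $M\gtrsim LD^2/\eps$ and $N^2M\gtrsim(LD^2/\eps)^2$. The last condition is a polynomial trade-off between the two oracles, and it already holds for quadratic objectives. A two-stage CGS method with linesearch traces the trade-off curve without knowing $L$, $\delta$ or $r$. For each oracle separately, we also find the exact leading constant of the best termination criterion.
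\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be convex and differentiable, let $\X\subset\R^n$ be convex and compact, and consider
\begin{align}\label{eq:problem}
f^*:=\min_{x\in\X}f(x)
\end{align}
under the assumption that, in the Euclidean norm,
\begin{align}\label{eq:class}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\text{and}\quad\|x-y\|\le D,\qquad\forall x,y\in\X.
\end{align}
A method starts from a given $y_0\in\X$. It learns about the problem through first-order calls, which return $f$ and $\nabla f$ at a point, and linear optimizations, which return a minimizer of a linear function over $\X$. We ask how many calls of each kind it needs before it \emph{knows} that it holds an $\eps$-solution, that is, a point $y\in\X$ with $f(y)-f^*\le\eps$.

Holding such a point and knowing it are different things. Take $f(x)=\|x\|^2/2$ on the segment joining $(1,0)$ and $(0,1)$. The point $y=(1/2+t,1/2-t)$ with $t>0$ has error $t^2$, whereas its Wolfe gap $\max_{x\in\X}\ang{\nabla f(y),y-x}$ equals $t+2t^2$. A method that waits for the Wolfe gap to drop below $\eps$ therefore runs until its error is about $\eps^2$.

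The cost of merely producing an $\eps$-solution is well understood. The conditional gradient sliding (CGS) method of Lan and Zhou \cite{LZ} uses $\MO(\sqrt{LD^2/\eps})$ first-order calls and $\MO(LD^2/\eps)$ linear optimizations, and both counts are optimal in high dimension \cite{Jaggi,Lan,Nesterov}. If a bound $r$ on the distance from $y_0$ to a minimizer is supplied, the first count improves to $\MO(\sqrt{Lr^2/\eps})$ and the second is unchanged \cite{LZ}. This improvement takes $r$ on trust. Nazari and Ouyang \cite{NO} equipped CGS with a backtracking linesearch and with a termination criterion based on an affine minorant of $f$, in the spirit of the accuracy certificates of \cite{NOR}; see \cite{OS,Takahashi} for later adaptive variants. Their bound on the termination time depends on $D$ and not on the quality of $y_0$. In their experiments a tolerance of $10^{-2}$ produced errors between $10^{-8}$ and $10^{-3}$, and they asked whether a better criterion exists.

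Partial answers can be read off from other work. If the initial error is $\delta\le\eps$, the analysis of the conditional gradient method in \cite{LJ} gives a Wolfe gap below $\eps$ after $\MO(1+LD^2\delta/\eps^2)$ calls of each kind. If projections are available, a small gradient mapping is a certificate. Methods for making it small \cite{KF21,LOZ,LPR,NGGD} lead to gradient counts of order $D\sqrt{L\delta}/\eps$ and $\sqrt{LrD/\eps}$, and matching lower bounds for the gradient norm are in \cite{CDHS,Nemirovsky}. One might expect sliding to transfer these counts to the projection-free setting at no loss. We are not aware of a previous study of this question, and for the second count the expectation turns out to be false.

We use the following model. A \emph{method with budget $(N,M)$} is a deterministic procedure that makes at most $N$ first-order calls, at arbitrary points of $\R^n$, and at most $M$ linear optimizations. It then either accepts a point or abstains. It is \emph{$\eps$-sound} if every point it accepts is an $\eps$-solution, for every problem satisfying \eqref{eq:class}, in every dimension, and however ties are broken in the linear optimizations. Given $0<\delta\le\infty$ and $0<r\le D$, we call the start \emph{warm} if
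\begin{align}\label{eq:warm}
f(y_0)-f^*\le\delta\quad\text{and}\quad\|y_0-x^*\|\le r\ \text{ for some minimizer }x^*.
\end{align}
Let $\E(N,M)$ be the infimum of those $\eps$ for which some $\eps$-sound method with budget $(N,M)$ accepts whenever the start is warm. The method may know $L,D,\delta,r$ and may use any kind of certificate, but it has to remain sound when the start is not warm.

Our main result determines $\E$. Put
\begin{align}\label{eq:GF}
G(d):=\frac{Ld^2}{N^2}+\frac{LD^2}{M},\qquad F:=\min\{\delta,G(r)\}.
\end{align}
Up to constants, $F$ is the error that CGS guarantees from a warm start, and $G(D)$ is the error it guarantees from an arbitrary start. We prove that for all $N\ge4$ and $M\ge9$, up to absolute constants,
\begin{align}\label{eq:main}
\E(N,M)\asymp F+\sqrt{\min\{F,Lr^2\}\,G(D)}.
\end{align}
Thus, when $F\le Lr^2$, the certifiable error is the geometric mean of the warm-start error and the worst-case error. The product $G(r)G(D)$ contains the mixed term $L^2D^4/(N^2M)$, and this term forces a trade-off. For instance, let $L=D=1$, $\delta=\infty$ and $r=\eps^{1/3}$. Then CGS finds an $\eps$-solution with $\MO(\eps^{-1/6})$ first-order calls and $\MO(\eps^{-1})$ linear optimizations. A sound method with that many linear optimizations needs $\Omega(\eps^{-1/2})$ first-order calls, so it gains nothing from the warm start. The count can be lowered to $\MO(\eps^{-1/3})$, but only by spending $\Omega(\eps^{-4/3})$ linear optimizations.

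Sections \ref{sec:alg} and \ref{sec:upper} give the upper bound in \eqref{eq:main}, which comes from the basic estimate of \cite{LZ} and a suitable choice of stepsizes. Section \ref{sec:lower} gives the lower bound, which is the main contribution. Section \ref{sec:exact} computes exact constants. The paper is theoretical and reports no experiments.

\section{Proposed Algorithm}\label{sec:alg}

Algorithm \ref{alg} runs the CGS iteration in two stages of $K$ steps each. The first stage reduces the error and the second builds a certificate.

\begin{algorithm}[ht]
\caption{Two-stage conditional gradient sliding with linesearch}\label{alg}
\begin{algorithmic}
\State Input: $y_0\in\X$, accuracy $\eps$, diameter bound $D$, guess $L_0>0$, and positive integers $K,m$.
\State Set $x_0=y_0$ and $\beta=\eps/\big(D^2(1/K+2/m)\big)$.
\For{$k=1,\dots,2K$}
\State Try $L_k=L_{k-1},2L_{k-1},4L_{k-1},\dots$ in turn. In each trial set
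\begin{align*}
&\gamma_1=1,\quad L_k\gamma_k^2=(1-\gamma_k)L_{k-1}\gamma_{k-1}^2\text{ with }\gamma_k>0\ (k\ge2),\quad\beta_k=L_k\gamma_k&&\text{if }k\le K,\\
&\gamma_k=\beta/(\beta+L_k),\quad\beta_k=\beta&&\text{if }k>K,
\end{align*}
\State and compute
\begin{align*}
z_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1},&\ell_k(x)&=f(z_k)+\ang{\nabla f(z_k),x-z_k},\\
x_k&=\mathrm{CndG}(\nabla f(z_k),x_{k-1},\beta_k,\beta_kD^2/m),&\tilde y_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_k.
\end{align*}
\State Keep the first trial with $f(\tilde y_k)\le\ell_k(\tilde y_k)+\frac{L_k}{2}\|\tilde y_k-z_k\|^2$.
\State Let $y_k$ be whichever of $\tilde y_k$ and $y_{k-1}$ has the smaller objective value.
\EndFor
\State Set $\xi=\frac1K\sum_{k=K+1}^{2K}\ell_k$. Accept $y_{2K}$ if $f(y_{2K})-\min_\X\xi\le\eps$, and abstain otherwise.
\end{algorithmic}
\end{algorithm}

We comment on three features of the algorithm. First, $\mathrm{CndG}(g,u,\beta,\eta)$ is the inner procedure of \cite{LZ}. Starting from $u$, it applies the conditional gradient method with exact linesearch to $\psi(x)=\ang{g,x}+\frac\beta2\|x-u\|^2$. It returns the first iterate $u^+$ such that
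\begin{align}\label{eq:cndg}
\ang{g+\beta(u^+-u),u^+-x}\le\eta,\qquad\forall x\in\X.
\end{align}

Second, the linesearch and the final test follow \cite{NO}. Since $\xi\le f$, the algorithm is $\eps$-sound by convexity alone. A trial with $L_k\ge L$ is always kept. Hence $L_k\le\bar L:=\max\{L_0,2L\}$, and at most $J:=\log_2(\bar L/L_0)$ trials are discarded. Each trial makes two first-order calls, both at points of $\X$.

Third, the second stage differs from CGS in that $\beta_k$ is constant, $\gamma_k$ changes only when the linesearch backtracks, and the minorants are averaged with equal weights. When $\eps$ is small, the stage thus behaves like a momentum method with almost no damping. That undamped dynamics make the \emph{average} gradient small was observed for unconstrained problems in \cite{DJ}.

\section{Theoretical analysis}\label{sec:upper}

The analysis rests on two lemmas. Both are variants of estimates in \cite{LZ}, and we include their short proofs.

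\begin{lemma}\label{lem:inner}
The call $\mathrm{CndG}(g,u,\beta,\beta D^2/m)$ makes at most $4m$ linear optimizations.
\end{lemma}
\begin{proof}
Let $C=\beta D^2$. After $t\ge1$ conditional gradient steps, $\psi$ is within $2C/(t+2)$ of its minimum over $\X$ \cite[Theorem 1]{Jaggi}. After $2m$ steps this is less than $C/m$. Whenever \eqref{eq:cndg} fails, the stepsize $1/m$ already lowers $\psi$ by at least $C/m^2-C/(2m^2)=C/(2m^2)$. So there are at most $2m-1$ further steps, and one more linear optimization confirms \eqref{eq:cndg}.
\end{proof}

\begin{lemma}\label{lem:step}
For all $k$ and all $x\in\X$,
\begin{align}\label{eq:step}
f(\tilde y_k)\le(1-\gamma_k)f(y_{k-1})+\gamma_k\ell_k(x)+\gamma_k\beta_kS_k(x),
\end{align}
where $S_k(x):=\frac12\|x-x_{k-1}\|^2-\frac12\|x-x_k\|^2+D^2/m$.
\end{lemma}
\begin{proof}
We have $\tilde y_k-z_k=\gamma_k(x_k-x_{k-1})$, and $L_k\gamma_k\le\beta_k$ in both stages. The linesearch condition and $\ell_k\le f$ therefore give
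\[
f(\tilde y_k)\le(1-\gamma_k)f(y_{k-1})+\gamma_k\Big[\ell_k(x_k)+\frac{\beta_k}2\|x_k-x_{k-1}\|^2\Big].
\]
By \eqref{eq:cndg}, $\ell_k(x_k)\le\ell_k(x)+\beta_k\ang{x_k-x_{k-1},x-x_k}+\beta_kD^2/m$. Hence the bracket is at most $\ell_k(x)+\beta_kS_k(x)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\delta_k=f(y_k)-f^*$ and $H(d)=2\bar Ld^2/K^2+4\bar LD^2/(Km)$. Under \eqref{eq:class} and \eqref{eq:warm},
\[
\delta_K\le\min\{\delta,H(r)\}\qquad\text{and}\qquad f(y_{2K})-\min_\X\xi\le\frac\eps2+\frac{\delta_KH(D)}{2\eps}.
\]
In particular, Algorithm \ref{alg} accepts whenever $\eps\ge\sqrt{\delta_KH(D)}$.
\end{theorem}
\begin{proof}
The sequence $\delta_k$ is nonincreasing, so $\delta_K\le\delta$. For $k\le K$ put $\Gamma_k=L_k\gamma_k^2=\gamma_k\beta_k$, so that $\Gamma_k=(1-\gamma_k)\Gamma_{k-1}$ for $k\ge2$. Take $x=x^*$ in \eqref{eq:step}, subtract $f^*$, divide by $\Gamma_k$ and sum. As $\gamma_1=1$, we obtain
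\[
\delta_K\le\Gamma_K\big(r^2/2+KD^2/m\big).
\]
Moreover $\Gamma_1\le\bar L$, and for $k\ge2$
\[
\Gamma_k^{-1/2}-\Gamma_{k-1}^{-1/2}=\frac{\gamma_k/\Gamma_k}{\Gamma_k^{-1/2}+\Gamma_{k-1}^{-1/2}}\ge\frac{\gamma_k}{2\sqrt{\Gamma_k}}\ge\frac1{2\sqrt{\bar L}}.
\]
Thus $\Gamma_K\le4\bar L/K^2$, which proves $\delta_K\le H(r)$.

For $k>K$ we have $(1-\gamma_k)/\gamma_k=L_k/\beta$. Dividing \eqref{eq:step} by $\gamma_k$ and using monotonicity gives
\[
f(y_{2K})-\ell_k(x)\le f(y_k)-\ell_k(x)\le\frac{\bar L}\beta(\delta_{k-1}-\delta_k)+\beta S_k(x).
\]
Averaging over $k=K+1,\dots,2K$, we conclude that for every $x\in\X$
\[
f(y_{2K})-\xi(x)\le\frac{\bar L\delta_K}{\beta K}+\beta D^2\Big(\frac1{2K}+\frac1m\Big)=\frac{\delta_KH(D)}{2\eps}+\frac\eps2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
For $N\ge4$ and $M\ge9$ we have $\E(N,M)=\MO\big(F+\sqrt{\min\{F,Lr^2\}G(D)}\big)$.
\end{corollary}
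\begin{proof}
Take $L_0=L$, $K=\lfloor\min\{N/4,\sqrt M/3\}\rfloor$ and $m=\lfloor M/(9K)\rfloor$. No trial is discarded, so the algorithm makes at most $4K\le N$ first-order calls and $8Km+1\le M$ linear optimizations. Also $H(d)=\MO(G(d))$ for $d\le D$. If $F\le Lr^2$, the claim follows from Theorem \ref{thm:upper}.

If $F>Lr^2$, we modify the second stage. Store the output $\hat y$ of the first stage, reset $x_K=y_K=y_0$, always take $y_k=\tilde y_k$ for $k>K$, and accept $\hat y$ if $f(\hat y)-\min_\X\xi\le\eps$. Lemma \ref{lem:step} remains valid. Let $\ell_*$ be the linearization of $f$ at $x^*$ and put $B=f-\ell_*$. Then $B\ge0$, $B(y_0)\le Lr^2/2$, and $\ell_*\ge f^*$ on $\X$. Subtracting $\ell_*(y_k)=(1-\gamma_k)\ell_*(y_{k-1})+\gamma_k\ell_*(x_k)$ from \eqref{eq:step} yields
\[
f^*-\ell_k(x)\le\frac L\beta\big(B(y_{k-1})-B(y_k)\big)+\beta S_k(x).
\]
Averaging as before,
\[
f(\hat y)-\min_\X\xi\le\min\{\delta,H(r)\}+\frac\eps2+\frac{Lr^2H(D)}{4\eps}.
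\]
The right side is at most $\eps$ once $\eps\ge4\min\{\delta,H(r)\}$ and $\eps^2\ge Lr^2H(D)$.
\end{proof}

\begin{corollary}\label{cor:free}
Fix an integer $\theta\ge1$. Run Algorithm \ref{alg} from $y_0$ with $K=1,2,4,\dots$ and $m=\theta K$ until it accepts, passing the last Lipschitz estimate from each run to the next. Under \eqref{eq:class} and \eqref{eq:warm}, this takes $\MO(K_*+J)$ first-order calls and $\MO(\theta K_*(K_*+J))$ linear optimizations, where
\[
K_*=1+3\min\Bigg\{\frac{D\sqrt{\bar L\delta}}\eps,\ \sqrt{\frac{\bar LD(r+D/\sqrt\theta)}\eps}\Bigg\}.
\]
\end{corollary}
\begin{proof}
Here $H(D)\le6\bar LD^2/K^2$ and $H(r)\le4\bar L(r+D/\sqrt\theta)^2/K^2$. By Theorem \ref{thm:upper}, every run with $K\ge K_*$ accepts, so all runs have $K<2K_*$. In total, fewer than $8K_*$ trials are kept and at most $J$ are discarded. Lemma \ref{lem:inner} completes the count.
\end{proof}

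Two consequences deserve mention. First, the procedure of Corollary \ref{cor:free} does not use $L$, $\delta$ or $r$. Second, the analysis of the second stage does not depend on how $y_K$ was obtained. That stage can therefore serve as a termination criterion for any method. With $m=K$ it accepts once the error is of order $K^2\eps^2/(\bar LD^2)$, which is $K^2$ times the order of error at which the Wolfe gap is guaranteed to do so.

\section{Lower complexity bounds}\label{sec:lower}

Fix a method with budget $(N,M)$. We will build pairs of quadratic problems, both started at $y_0=0$, that the method cannot tell apart. Let $T=N+1$. The variables come in blocks $p,s\in\R^{2T}$, $u\in\R^{2M}$ and $h\in\R$, and $\mathbb B(d)$ denotes the closed ball of radius $d$ about the origin. Given orthonormal systems $a_1,\dots,a_T$ and $b_1,\dots,b_T$ in $\R^{2T}$, write $p_i=\ang{a_i,p}$ and $s_i=\ang{b_i,s}$. For a scale $\alpha>0$, put $\sigma=\alpha/\sqrt T$ and
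\[
q_0(p,s)=\frac12\sum_{i=1}^{T-1}(p_i-p_{i+1}+s_i)^2-\sigma p_1,\qquad q_1(p,s)=q_0(p,s)+\frac12(p_T+s_T)^2.
\]
Both functions are convex. Their gradients are $5$-Lipschitz because the difference operator has norm at most $2$.

These directions, and an orthonormal system $e_1,\dots,e_M$ in $\R^{2M}$, are chosen while the method runs, as in the resisting oracle of \cite{Nemirovsky}. Add dummy calls so that the budget is used up. Regard the accepted point (any point, if the method abstains) as first-order call number $T$. When the $i$-th first-order call arrives, choose $a_i$ orthogonal to $a_1,\dots,a_{i-1}$ and to the $p$-blocks of the first $i$ query points. Choose $b_i$ in the same way from the $s$-blocks. When the $j$-th linear optimization arrives, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $u$-blocks of the first $j$ objective vectors. The dimensions leave room for all these choices.

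\begin{lemma}\label{lem:resist}
(a) At each first-order call, $q_0$ and $q_1$ have the same value and gradient, and these depend only on the directions chosen so far.

(b) If $c$ is the $u$-block of the $j$-th objective vector, then $\min_{i\le j}\ang{c,e_i}\le\ang{c,u}$ for all $u\in\conv\{0,e_1,\dots,e_M\}$.
\end{lemma}
\begin{proof}
At the $i$-th query point, $p_l=s_l=0$ for all $l\ge i$. So the squares with index $l\ge i$ vanish together with their gradients. These include the one square by which $q_0$ and $q_1$ differ. The remaining terms involve only $a_1,\dots,a_i$ and $b_1,\dots,b_{i-1}$. Part (b) holds because $\ang{c,e_i}=0$ for all $i\ge j$.
\end{proof}

Suppose that two problems $P_0$ and $P_1$ satisfy \eqref{eq:class}, give the method identical answers, and have the same objective value at its output. Let $f_0^*$ and $f_1^*$ be their optimal values. If an $\eps$-sound method accepts on either problem, then it accepts the same point on both. That point is feasible for $P_1$, so its value is at least $f_1^*$. Soundness on $P_0$ then gives
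\begin{align}\label{eq:pair}
\eps\ge f_1^*-f_0^*.
\end{align}

\begin{theorem}\label{thm:lower}
For $N\ge4$ and $M\ge9$,
\[
\E(N,M)\ge\frac1{700}\max\Big\{F,\ \sqrt{\min\{F,Lr^2\}\,G(D)}\Big\}.
\]
The bound holds even if only convex quadratic objectives in dimension $\MO(N+M)$ are allowed.
\end{theorem}
\begin{proof}
Multiplying $f$, $L$, $\delta$ and $\eps$ by a common factor, we may assume $L=5$. Consider an $\eps$-sound method that accepts from every warm start, and set $\alpha=\frac1{12}\sqrt{\min\{F,Lr^2\}/L}$. By \eqref{eq:GF},
\begin{align}\label{eq:alpha}
2\alpha^2\le\delta,\qquad12\alpha\le r,\qquad8\alpha\le\max\{r/N,\ D/\sqrt M\}.
\end{align}
We show in three cases that
\begin{align}\label{eq:goal}
\eps\ge\frac{\alpha D}8\max\Big\{\frac1N,\frac1{\sqrt M}\Big\}.
\end{align}
All feasible sets below lie in $\mathbb B(D/2)$, and all objectives vanish at $y_0=0$.

\emph{Case 1: $M\le N^2$.} Since $r\le D$, we have $8\alpha\le D/\sqrt M$. For $\rho,\tau,t>0$ let
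\begin{align}\label{eq:simplex}
f(u,h)=\frac12\|u\|^2+\frac t\tau h,\qquad
\begin{aligned}
\X_1&=\conv\{0,(\rho e_1,-\tau),\dots,(\rho e_M,-\tau)\},\\
\X_0&=\conv\big(\X_1\cup\{(0,-\tau)\}\big),
\end{aligned}
\end{align}
and let $P_\iota$ be the problem of minimizing $f$ over $\X_\iota$. The objective does not depend on the directions. By Lemma \ref{lem:resist}(b), the best of the points $0$ and $(\rho e_i,-\tau)$, $i\le j$, is a valid answer to the $j$-th linear optimization for both sets. The point $(0,-\tau)$ solves $P_0$. A point of $\X_1$ with total weight $\lambda$ on the nonzero vertices has value at least $\lambda^2\rho^2/(2M)-\lambda t$, with equality for equal weights. Hence
\begin{align}\label{eq:values}
f_0^*=-t,\qquad f_1^*\ge-\frac{Mt^2}{2\rho^2}.
\end{align}
Now take $\rho=D/3$, $\tau=\rho/\sqrt M$ and $t=\alpha\tau$. The best weight is $\lambda=\alpha/\tau\le1$. So $f_1^*=-\alpha^2/2$, and this value is attained at a point of norm $\sqrt2\alpha$. Thus $P_1$ has a warm start, and \eqref{eq:pair} gives
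\[
\eps\ge\alpha\tau-\frac{\alpha^2}2\ge\frac{\alpha\tau}2=\frac{\alpha D}{6\sqrt M}.
\]

\emph{Case 2: $M>N^2$ and $8\alpha\le r/N$.} Let $P_\iota$ be the problem of minimizing $q_\iota$ over $\mathbb B(D/2)\times\{0\}$. This set does not depend on the directions, so Lemma \ref{lem:resist}(a) makes the two problems indistinguishable. With $p_{T+1}=0$ we have
\[
q_1(p,0)=\frac12\sum_{i=1}^T(p_i-p_{i+1}-\sigma)^2-\frac{\alpha^2}2.
\]
This is minimized by $p=\sigma\sum_i(T+1-i)a_i$, whose norm is at most $\alpha T\le r/4\le D/4$. So $f_1^*=-\alpha^2/2$ and $P_1$ has a warm start. The feasible point $p=\frac D{2\sqrt T}\sum_ia_i$ shows that $f_0^*\le-\alpha D/(2T)$. By \eqref{eq:pair},
\[
\eps\ge\frac{\alpha D}{2T}-\frac{\alpha^2}2\ge\frac{\alpha D}{4T}\ge\frac{\alpha D}{8N}.
\]

\emph{Case 3: $M>N^2$ and $8\alpha\le D/\sqrt M$.} The minimizer of Case 2 may now be farther than $r$ from the start. We add a feasible point that is optimal, lies at distance $\MO(\alpha)$ from the start, and is never revealed by a linear optimization. Put
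\[
\rho=\alpha\sqrt{8M},\qquad\tau=\alpha\sqrt3,\qquad s^*=\sigma\sum_{i=1}^Tb_i,\qquad u^*=\frac\rho{2M}\sum_{j=1}^Me_j,\qquad\omega=(s^*,u^*,-\tau).
\]
Then $\|s^*\|^2=\alpha^2$, $\|u^*\|^2=2\alpha^2$, and $\ang{u^*,\rho e_j}=4\alpha^2$ for every $j$. In the space of $(s,u,h)$ define
\[
Y_j=\mathbb B(\alpha)\times\{\rho e_j\}\times\{-\tau\},\qquad Y=\conv\big(\{0,\omega\}\cup Y_1\cup\dots\cup Y_M\big).
\]
Let $P_\iota$ be the problem of minimizing
\[
f_\iota(p,s,u,h)=q_\iota(p,s)+\frac12\|u\|^2+\tau h\qquad\text{over}\qquad\X=\mathbb B(D/4)\times Y.
\]
Every point of $\X$ has squared norm at most $D^2/16+12M\alpha^2\le D^2/4$.

We first check that the oracles can be simulated. First-order calls are covered by Lemma \ref{lem:resist}(a). Let $(c^p,c^s,c^u,c^h)$ be the $j$-th objective vector. Its last three blocks define a linear function whose minimum over $Y_i$ is
\[
-\alpha\|c^s\|+\rho\ang{c^u,e_i}-\tau c^h.
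\]
We have $\ang{c^s,s^*}\ge-\alpha\|c^s\|$ and $u^*/\rho\in\conv\{0,e_1,\dots,e_M\}$. By Lemma \ref{lem:resist}(b), neither $\omega$ nor any $Y_i$ with $i>j$ improves on $Y_1\cup\dots\cup Y_j$. A minimizer over $\X$ can therefore be chosen in $\mathbb B(D/4)\times(\{0\}\cup Y_1\cup\dots\cup Y_j)$, a set that depends only on $e_1,\dots,e_j$.

Next we show that $x^*=(0,\omega)$ solves $P_1$. At $x^*$ each of the $T$ expressions squared in $q_1$ equals $\sigma$. The derivatives with respect to $p$ therefore cancel, and $\nabla f_1(x^*)=(0,s^*,u^*,\tau)$. For $x\in\mathbb B(D/4)\times\{0\}$,
\[
\ang{\nabla f_1(x^*),x-x^*}=-\alpha^2-2\alpha^2+\tau^2=0,
\]
and the same product is zero for $x\in\mathbb B(D/4)\times\{\omega\}$. For $x\in\mathbb B(D/4)\times Y_j$,
\[
\ang{\nabla f_1(x^*),x-x^*}=\ang{s^*,s-s^*}+\ang{u^*,\rho e_j-u^*}\ge-2\alpha^2+2\alpha^2=0.
\]
These sets have convex hull $\X$, so $x^*$ is optimal. Since $\|x^*\|=\alpha\sqrt6$ and $f_1^*=\alpha^2/2+\alpha^2-3\alpha^2=-3\alpha^2/2$, the start of $P_1$ is warm by \eqref{eq:alpha}.

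Finally, for $p=\frac D{4\sqrt T}\sum_ia_i$ the point $(p,\omega)$ is feasible and
\[
f_0(p,\omega)=f_1^*-\frac{\sigma^2}2-\frac{\alpha D}{4T}.
\]
By \eqref{eq:pair}, $\eps\ge\alpha D/(4T)\ge\alpha D/(8N)$.

By \eqref{eq:alpha} the three cases are exhaustive, so \eqref{eq:goal} holds. On the other hand,
\[
\sqrt{\min\{F,Lr^2\}G(D)}\le60\sqrt2\,\alpha D\max\{1/N,1/\sqrt M\},
\]
and $480\sqrt2<700$. This proves the bound by the second term of the maximum.

It remains to show that $\eps\ge F/700$. If $F\le Lr^2$, this follows from the bound just proved, because $F\le G(D)$. If $F>Lr^2$, then $Lr^2/N^2\le G(r)/2$, and so $F\le G(r)\le10D^2/M$. Use \eqref{eq:simplex} with $\rho=D/3$, $\tau=\min\{r,\rho\}$ and $t=F/90\le\min\{\delta,\rho^2/M\}$. This time $P_0$ has a warm start, and \eqref{eq:pair} and \eqref{eq:values} give $\eps\ge t/2=F/180$.
\end{proof}

Theorem \ref{thm:lower} and Corollary \ref{cor:upper} together prove \eqref{eq:main}. In terms of budgets, the result reads as follows.

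\begin{corollary}\label{cor:tradeoff}
Let $N\ge4$, $M\ge9$, $\eps\le\min\{\delta,Lr^2\}$ and $\kappa=LD^2/\eps$. There are absolute constants $c,C>0$ such that $\E(N,M)\le\eps$ implies
\[
N^2\ge c\,\frac rD\,\kappa,\qquad M\ge c\,\kappa,\qquad N^2M\ge c\,\kappa^2,
\]
and the same inequalities with $C$ in place of $c$ imply $\E(N,M)\le\eps$.
\end{corollary}
\begin{proof}
If $\E(N,M)\le\eps$, Theorem \ref{thm:lower} gives $\min\{\eps,G(r)\}G(D)=\MO(\eps^2)$. Since $G(r)\le G(D)$, either value of the minimum leads to $G(r)G(D)=\MO(\eps^2)$. Conversely, $\E(N,M)=\MO(\sqrt{G(r)G(D)})$ by Corollary \ref{cor:upper}. Both claims now follow from
\[
\frac{G(r)G(D)}{\eps^2}=\kappa^2\Big(\frac{r^2}{D^2N^4}+\frac{1+r^2/D^2}{N^2M}+\frac1{M^2}\Big).\qedhere
\]
\end{proof}

We add three remarks. First, when $r\ll D$, each of the first two conditions can be met with equality up to constants, but not both at once. The parameter $\theta$ of Corollary \ref{cor:free} moves along the boundary between these two extremes. For $1\le\theta\le D^2/r^2$ and $L_0\asymp L$ it gives $N=\MO(\sqrt\kappa\,\theta^{-1/4})$ and $M=\MO(\kappa\sqrt\theta)$.

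Second, the corollary gives a worst-case answer to the question in \cite{NO}. With $\MO(\kappa)$ linear optimizations, no termination criterion improves the order $\sqrt\kappa$ of their gradient count. This is so even if the start is already an $\eps$-solution and lies within $\sqrt{\eps/L}$ of a minimizer. Stopping earlier requires either more linear optimizations or an error well below $\eps$, and \eqref{eq:main} says how much each of these buys.

Third, Cases 1 and 2 adapt the classical simplex \cite{Jaggi,Lan} and tridiagonal \cite{Nesterov} examples. Case 3 is the new construction, and it is the source of the mixed term.

\section{Exact constants}\label{sec:exact}

For criteria that test a given point, the dependence on $\delta$ can be found exactly. In this section we replace \eqref{eq:class} by the assumptions that $\nabla f$ is $L$-Lipschitz on $\R^n$ and that $\|x-y_0\|\le R$ on $\X$. A \emph{criterion} is a method that may accept only $y_0$. Let $e(N,M)$ be the infimum of those $\eps$ for which some $\eps$-sound criterion with budget $(N,M)$ accepts whenever $f(y_0)-f^*\le\delta$. We write $M=\infty$ when $\X$ is given explicitly, so that projections are free.

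\begin{theorem}\label{thm:exact}
Let $N,M\ge1$ and $\nu=N-1+1/\sqrt2$.

(a) If $\delta\le LR^2/(4N^2)$, then $\ 0\le e(N,\infty)-R\sqrt{L\delta}/\nu\le2N^2\delta$.

(b) If $\delta\le LR^2/(2M)$ and $N\ge M$, then $\ 0\le e(N,M)-R\sqrt{2L\delta/M}\le M\delta$.
\end{theorem}
\begin{proof}
Normalize so that $L=1$, $y_0=0$ and $f(0)=0$. For a query point $z_k$, let $g_k=\nabla f(z_k)$ and let $\ell_k$ be the linearization of $f$ at $z_k$. By smoothness, $\ell_k(0)\ge-\|z_k\|^2/2$. Our criteria accept if $\min_\X\xi\ge-\eps$ for a certain convex combination $\xi$ of the $\ell_k$, so they are sound. To prove that they accept, we assume $f\ge-\delta$ on $\X$.

\emph{Upper bound in (a).} Let $\mu=\sqrt\delta/R$ and $V=\mu\X$. Set $z_1=0$, $v_1=\Proj_V(-g_1/\sqrt2)$ and $y_1=\sqrt2v_1$. For $k=2,\dots,N$ set
\[
z_k=y_{k-1}+2v_{k-1},\qquad v_k=\Proj_V(v_{k-1}-g_k),\qquad y_k=y_{k-1}+v_{k-1}+v_k.
\]
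Each $y_k$ and $z_k$ is a nonnegative combination of points of $V$ with total weight at most $2N$. As $2N\mu\le1$ and $0\in\X$, these points lie in $\X$, and their norms are at most $2N\sqrt\delta$.

Let $U_k=\ell_k+\frac12\|\cdot-z_k\|^2\ge f$ and $w_k=\nabla U_k(y_k)$. Then $w_1=g_1+\sqrt2v_1$, and $w_k=g_k+v_k-v_{k-1}$ for $k\ge2$. The optimality condition of the projection thus reads
\begin{align}\label{eq:proj}
\ang{w_k,v-v_k}\ge0,\qquad\forall v\in V.
\end{align}
Fix $v\in V$. For $k=1$, \eqref{eq:proj} gives
\[
U_1(y_1)=\sqrt2\ang{g_1,v_1}+\|v_1\|^2\le\sqrt2\ang{g_1,v}+\|v\|^2-\|v-v_1\|^2.
\]
For $k\ge2$, the quadratic $U_{k-1}-\ell_k$ is nonnegative on $\R^n$. Evaluating its minimum gives $\ell_k(y_{k-1})\le U_{k-1}(y_{k-1})-\frac12\|g_k-w_{k-1}\|^2$. With $d=v_k-v_{k-1}$ we obtain
\begin{align*}
U_k(y_k)-U_{k-1}(y_{k-1})&\le\ang{g_k,v_{k-1}+v_k}+\tfrac12\|d\|^2-\tfrac12\|g_k-w_{k-1}\|^2\\
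&\le2\ang{g_k,v_k}+\|d\|^2-\ang{w_{k-1},d}\\
&\le2\ang{g_k,v}+\|v-v_{k-1}\|^2-\|v-v_k\|^2.
\end{align*}
The second line uses $\|g_k-w_{k-1}+d\|^2\ge0$, and the third uses \eqref{eq:proj} for $k-1$ and $k$. Let $\xi=(\ell_1/\sqrt2+\ell_2+\dots+\ell_N)/\nu$. Summing with $v=\mu x$, $x\in\X$, gives
\[
-\delta\le f(y_N)\le U_N(y_N)\le2\mu\nu\ang{\nabla\xi,x}+\delta.
\]
So $\ang{\nabla\xi,x}\ge-R\sqrt\delta/\nu$ on $\X$. Since $\xi(0)\ge-2N^2\delta$, the upper bound follows.

\emph{Lower bound in (a).} Let $\X=\mathbb B(R)\subset\R^{2N}$, and choose $a_1,\dots,a_N$ against the query points as in Section \ref{sec:lower}. Put $\sigma_1^2=\sqrt2\delta/\nu$, $\sigma_i^2=\delta/\nu$ for $2\le i\le N$, $\sigma_{N+1}=0$ and $a_{N+1}=0$. Put $c_1=\sigma_1^2/2$ and $c_{i+1}=c_i-\sigma_i^2$, so that $c_{N+1}=-\delta$. For $\iota\in\{0,1\}$ define
\[
f_\iota(x)=\max\Big\{\sum_{i=1}^{N+\iota}\Big[\lambda_i\big(c_i-\sigma_i\ang{a_i,x}\big)-\tfrac12\lambda_i^2\sigma_i^2\Big]:\ \lambda\ge0,\ \sum_{i=1}^{N+\iota}\lambda_i=1\Big\}.
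\]
This is the Moreau envelope of a maximum of affine functions. It is therefore convex, and its gradient $-\sum_i\lambda_i\sigma_ia_i$, with $\lambda$ a maximizer, is $1$-Lipschitz.

Suppose $i\le N$ and $\ang{a_j,x}=0$ for all $j\ge i$. If a maximizer had $\lambda_j>0$ for some $j>i$, then $\lambda_i<1$. The partial derivative in $\lambda_i$ would be $c_i-\lambda_i\sigma_i^2>c_{i+1}\ge c_j$, which exceeds the partial derivative in $\lambda_j$. This contradicts optimality, so $\lambda_j=0$ for all $j>i$. Hence the $i$-th answer depends only on $a_1,\dots,a_i$ and is the same for $f_0$ and $f_1$. The same fact gives $f_0(0)=f_1(0)=0$.

Since $f_1\ge c_{N+1}=-\delta$, the criterion accepts on both problems. Let $t=R\sqrt\delta/\nu$ and $x=t\sum_{i\le N}a_i/\sigma_i$. Then $\|x\|=R$, because $\sum_{i\le N}\sigma_i^{-2}=\nu^2/\delta$, and $f_0(x)=f_0(0)-t$. Soundness gives $\eps\ge t$.

\emph{Upper bound in (b).} Let $\mu=\sqrt{2\delta/M}/R$, so that $M\mu\le1$. Set $z_1=0$. For $k=1,\dots,M$, let $x_k$ minimize $\ang{g_k,\cdot}$ over $\X$ and set $z_{k+1}=z_k+\mu x_k\in\X$. By smoothness,
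\[
-\delta\le f(z_{M+1})\le\mu\sum_{k=1}^M\ang{g_k,x_k}+\delta.
\]
So some $k$ has $\ang{g_k,x_k}\ge-R\sqrt{2\delta/M}$. Also $\ell_k(0)\ge-(M\mu R)^2/2=-M\delta$. Take $\xi=\ell_k$, whose minimum $\ell_k(x_k)$ over $\X$ is already known.

\emph{Lower bound in (b).} Use \eqref{eq:simplex} with $\rho^2+\tau^2=R^2$ and $t=\rho\sqrt{2\delta/M}$. By \eqref{eq:values} the criterion accepts $y_0$ on $P_1$. It then also accepts on $P_0$, where $y_0$ has error $t$. Let $\tau\to0$.
\end{proof}

We close with three remarks. First, as $\delta\to0$ the error terms in Theorem \ref{thm:exact} are negligible, so the leading constants are exact for every finite budget covered by the theorem. For $N=M=1$ both parts give $R\sqrt{2L\delta}$, and the criterion is the Wolfe gap. To leading order, the Wolfe gap is thus the best criterion that uses one first-order call, however many linear optimizations are allowed.

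Second, for large $N$ the constant in (a) is half of the value $2R\sqrt{L\delta}/N$ that follows from the guarantee of OGM-G \cite{KF21}, although the latter needs $\delta$ to bound the unconstrained error. The doubled momentum in our criterion is modeled on the optimized gradient method \cite{KF16}, and the hard function in (a) is of the type introduced by Drori \cite{Drori17}. Drori \cite{Drori26} has recently determined the exact complexity of reducing the objective under weighted initial conditions. Part (a) can be viewed as a counterpart of such results for testing a point of a constrained problem.

Third, our lower bounds concern deterministic methods in high dimension. We have not treated randomized methods, and in low dimension cutting-plane certificates \cite{Gladin,NOR} can be cheaper. The exact constant when both budgets are binding also remains open.

\end{document}
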